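# Ordering and repairing nearest neighbor Precision Recall curves

Claude

*Autonomous unpublished manuscript*

## Abstract

Precision Recall (PR) curves compare a generative model with its target, and are estimated by sweeping the threshold of a classifier. Sykes, Simon and Rabin (2024) turned the Coverage metric into such a classifier. It looks like a small variation on the kNN rule, yet it gave better curves in their experiments. We ask whether this is a theorem. For fixed $k$, with a data split and in the large-sample limit, we show that it is: for every pair of distributions, the Coverage curve lies between the true curve and the kNN curve. Under a mild condition, it divides the bias by a factor between 2 and 4 as $k$ grows.

However, the intersection over union (IoU) of either curve with the truth can be arbitrarily small, even for two Gaussians. Raising both Coverage counts to at least $k$ repairs this. The new curve is at least as accurate as Coverage, satisfies a sharp Cover–Hart inequality at all slopes at once, and has IoU at least $1-1/k$ for all overlapping distributions. Last, we find how many neighbors a label-based rule must read to guarantee a given IoU, with the exact leading constant.

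## 1 Introduction

This article concerns the comparison of a real distribution $P$ with a generated distribution $Q$. Sajjadi et al. (2018) introduced the PR curve to separate defects of fidelity from defects of diversity. Simon et al. (2019) showed that each of its points is the Bayes risk of a cost-weighted classification problem. Practical metrics, such as those of Kynkäänniemi et al. (2019) and Naeem et al. (2020), kept only the two ends of the curve.

Sykes et al. (2024) reconnected these lines of work. They read each metric as a classifier, extended it to a whole curve, and scored that curve by its IoU with the truth. They proved that the kNN curve is consistent as $k\to\infty$, but their experiments favored the curve built from Coverage. With a data split, Coverage beats kNN in all eight settings of their Table 1, although the two rules differ only in the balls used for counting. The same table shows both rules deteriorating at $k=4$ as two Gaussians move apart. Is Coverage always the better rule, and can a given $k$ guarantee any IoU at all?

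Existing theory does not settle this. Sykes et al. (2025) bound the error of a kernel estimator under smoothness and tail assumptions. Their bound is additive and grows with the slope $\lambda$, whereas an IoU guarantee needs relative accuracy along the whole curve. The classical relative bounds of Cover and Hart (1967) and Devroye (1981) concern equal costs, hence a single point of the curve.

Our contributions are as follows. First, we place Coverage between two voting rules, which use the intersection and the union of its two balls. Together with kNN, this gives four limiting curves, and we prove that they are nested for all $P$, $Q$ and $k$ (Theorem 3.3). We then compute their biases (Theorem 3.4). Next, we prove sharp distribution-free guarantees for the union rule (Theorem 3.5), and show that the other three have none (Section 4.1). Finally, we give matching bounds on the number of neighbors that such a guarantee requires (Theorem 3.6).

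Several ingredients come from earlier work. Comparing the $k$th neighbors of two classes goes back to Patrick and Fischer (1970), who compare ball volumes. The Gamma ratio used below is the limit law of their statistic, which we recover from labels alone. Garg et al. (2022) grow a neighborhood until it holds $k$ minority points and prove consistency for continuous densities. Sampling until a prescribed count is due to Haldane (1945), and Mendo (2024) uses it to estimate log-odds with uniformly bounded variance. Our comparison of rules uses the single-crossing method of Karlin and Rubin (1956) and Lehmann (1988).

## 2 Recap on PR curves and their estimators

Let $P,Q$ be arbitrary probability measures on $\mathbb R^d$. Let $p$ and $q=1-p$ be their densities with respect to $\mu=P+Q$, and let $s=\log(p/q)\in[-\infty,\infty]$.

### 2.1 The curve and its dual form

A classifier $f$ predicts "real" when $f=1$. Its error rates are $\mathrm{fpr}(f)=\int(1-f)\,dP$ and $\mathrm{fnr}(f)=\int f\,dQ$. For $\lambda\in(0,\infty)$, precision and recall are

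$$\alpha_\lambda=\int \lambda p\wedge q\,d\mu=\min_f\{\lambda\,\mathrm{fpr}(f)+\mathrm{fnr}(f)\},\qquad \beta_\lambda=\alpha_\lambda/\lambda. \tag{1}$$

This identity holds on any measurable space (Simon et al., 2019), and randomizing $f$ does not lower the minimum.

### 2.2 The area under the curve

In polar coordinates (compare Verine et al., 2023, Appendix E), the region under the curve has area

$$\mathrm{Ar}=\frac12\int_0^\infty \alpha_\lambda^2\,\frac{d\lambda}{\lambda^2}. \tag{2}$$

It is positive unless $P$ and $Q$ are mutually singular, a case that we exclude whenever we speak of IoU.

The area also has a dual form. Let $\phi(x)=e^{-x}$ for $x\ge0$ and $\phi(x)=1-x$ for $x\le 0$. This is the loss behind MadaBoost (Domingo and Watanabe, 2000). For a score $S$ with $P(S=-\infty)=Q(S=+\infty)=0$, define the ranking risk

$$\mathcal L(S)=\mathbb E\,\phi(S(X)-S(Y)),\qquad X\sim P,\ Y\sim Q\text{ independent}.$$

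For a pair $(x,y)$, write $u=p(x)q(y)$, $v=p(y)q(x)$ and $w=|\log(u/v)|$. Double integrals are taken against $\mu\otimes\mu$ over $\{uv>0\}$.

**Proposition 2.1.** *On any measurable space,*

$$\mathrm{Ar}=\iint (u\wedge v)\Big(1+\frac w2\Big)=\mathcal L(s)=\min_S\mathcal L(S).$$

*In particular, $\iint u\wedge v\le \mathrm{Ar}\le(\int\sqrt{pq}\,d\mu)^2$.*

*Proof.* For $0<L\le L'$,

$$\frac12\int_0^\infty(\lambda\wedge L)(\lambda\wedge L')\,\frac{d\lambda}{\lambda^2}=L\Big(1+\frac12\log\frac{L'}L\Big).$$

Expanding the square in (2), with $L,L'$ the two values of $q/p$, gives the first equality. The final bounds follow from $1\le1+w/2\le e^{w/2}$.

Put $g_w(\zeta)=\frac12[e^w\phi(w+\zeta)+\phi(-w-\zeta)]$. This function is $C^1$, with

$$g_w(0)=1+\frac w2,\qquad g_w'(0)=0,\qquad g_w''(\zeta)=\begin{cases}\frac12e^{-\zeta},&\zeta>-w,\\ \frac12e^{w+\zeta},&\zeta<-w.\end{cases}\tag{3}$$

After averaging over $(x,y)$ and $(y,x)$, the pairs with $uv>0$ contribute to $\mathcal L(S)$ the amount

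$$\iint(u\wedge v)\,g_w(\zeta),\qquad \zeta=\pm[(S-s)(x)-(S-s)(y)],\tag{4}$$

with the plus sign when $u\ge v$. The other pairs contribute a nonnegative amount, which is zero if $S=s$ wherever $s$ is infinite. By (3), $g_w$ is minimal at $0$. ∎

### 2.3 The kNN and Coverage estimators

Let $\mathcal X,\mathcal Y$ be independent training samples of size $n$ from $P,Q$. Let $\mathcal B^{\mathcal X}(z)$ and $\mathcal B^{\mathcal Y}(z)$ be the balls around $z$ that reach its $k$th neighbor in each sample. Distance ties are broken by uniform marks, drawn afresh for each query. Set

$$A=\#(\mathcal X\cap\mathcal B^{\mathcal Y}(z)),\qquad B=\#(\mathcal Y\cap\mathcal B^{\mathcal X}(z)).$$

**Coverage** uses the score $r^{cov}=A/B$.

**kNN** uses the ratio $r^{knn}$ of real to generated points among the $k$ nearest points of $\mathcal X\cup\mathcal Y$.

For a method $M$, Sykes et al. (2024) define $\hat\alpha^M_\lambda$ by minimizing $\lambda\widehat{\mathrm{fpr}}+\widehat{\mathrm{fnr}}$ over the classifiers $\mathbb 1_{r^M\ge t}$, $0<t<\infty$, and the two constants. We use their split protocol: the error rates are measured on independent validation samples of size $n$.

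## 3 Re-interpretation and guarantees

### 3.1 Sequential interpretation

Rank the pooled sample by distance to $z$. Let $\xi_i=1$ if the $i$th point is real, and $\xi_i=0$ otherwise. Let $N_1$ and $N_0$ be the positions of the $k$th one and the $k$th zero. Then $A=N_0-k$ and $B=N_1-k$, and exactly one of $A,B$ is less than $k$.

The kNN rule votes after $N^{knn}=k$ labels. Voting after $N^\cap=N_0\wedge N_1$ or $N^\cup=N_0\vee N_1$ labels means voting in the intersection or the union of the two balls. The scores are

$$r^\cap=\frac{A\wedge k}{B\wedge k},\qquad r^\cup=\frac{A\vee k}{B\vee k},\qquad\text{so that}\qquad r^{cov}=r^\cap\, r^\cup. \tag{5}$$

Our proposed repair is $r^\cup$. It needs only the two counts that Coverage already computes.

Let $\mathbb P_p$ make the labels independent Bernoulli($p$) variables. A *test* is a function $\varphi$ of the labels with values in $[0,1]$. Its risk is

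$$R_\lambda(\varphi)=\int[\lambda p(1-\mathbb E_p\varphi)+q\,\mathbb E_p\varphi]\,d\mu=\alpha_\lambda+\int|\lambda p-q|\;\big|\mathbb E_p\varphi-\mathbb 1_{\lambda p>q}\big|\,d\mu. \tag{6}$$

Let $\alpha_\lambda^M$ be the infimum of $R_\lambda$ over the tests $\mathbb 1_{r^M\ge t}$ and the constants. Let $\mathrm{Ar}^M$ be its area (2). Since $\alpha^M_\lambda\ge\alpha_\lambda$, its IoU with the truth is $\mathrm{IoU}^M=\mathrm{Ar}/\mathrm{Ar}^M$.

**Proposition 3.1.** *Fix $k\ge1$ and $M\in\{knn,\cap,cov,\cup\}$. As $n\to\infty$, $\hat\alpha_\lambda^M\to\alpha_\lambda^M$ in probability for each $\lambda\in(0,\infty)$. The IoU of the estimated region with the true region tends to $\mathrm{IoU}^M$ in probability.*

The proof is in Appendix A.

For a stopping time $N$ of the labels, let $\alpha_\lambda^{[N]}$ be the infimum of $R_\lambda$ over *all* tests of the labels up to $N$. By (1), this is itself a PR curve. It compares the laws of the stopped sequence under $z\sim P$ and under $z\sim Q$.

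**Lemma 3.2.** *For $M\in\{knn,\cap,\cup\}$, we have $\alpha_\lambda^M=\alpha_\lambda^{[N^M]}$.*

This is the Karlin–Rubin argument, given in Appendix B.

### 3.2 Comparison analysis

**Theorem 3.3.** *For all $P,Q$, all $k\ge1$ and all $\lambda\in(0,\infty)$,*

$$\alpha_\lambda\le\alpha_\lambda^\cup\le\alpha_\lambda^{cov}\le\alpha_\lambda^\cap\le\alpha_\lambda^{knn}.$$

*Proof.* Coverage is determined at time $N^\cup$, and $k\le N^\cap$. Hence (6) and Lemma 3.2 give every inequality except $\alpha^{cov}_\lambda\le\alpha^\cap_\lambda$. The latter needs a separate argument, because Coverage does not combine its labels optimally. Appendix B shows that multiplying $r^\cap$ by $r^\cup$ nevertheless never hurts. ∎

The next result measures the gaps, with $k\to\infty$ after $n\to\infty$.

**Theorem 3.4.** *Fix $\lambda$, and set $s_0=-\log\lambda$ and $\Lambda=\lambda\vee\lambda^{-1}$. Suppose that near $s_0$ the law of $s$ under $Q$ has a continuous positive density $h$. Then $k(\alpha^M_\lambda-\alpha_\lambda)\to\frac12h(s_0)\sigma_M^2$, where*

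$$\sigma^2_{knn}=\frac{(1+\Lambda)^2}{\Lambda},\quad \sigma^2_\cap=1+\Lambda,\quad \sigma^2_{cov}=\frac{(1+\Lambda)(3+\Lambda)}{4\Lambda},\quad \sigma^2_\cup=\frac{1+\Lambda}{\Lambda}.$$

The proof is in Appendix C. Coverage thus divides the bias of kNN by $4(1+\Lambda)/(3+\Lambda)$. This factor is 2 at the center of the curve and tends to 4 at its ends. Among the four variances, only $\sigma_\cup^2$ is bounded in $\lambda$.

### 3.3 Distribution-free guarantees

Define

$$c_k=\sup_{t\ge1}\ (t-1)\,\mathbb P\{\mathrm{Bin}(2k-1,\tfrac1{1+t})\ge k\}.$$

The number $1+c_k$ is the worst-case ratio of the limiting $(2k-1)$-NN error to the Bayes error at equal costs. One has $c_1=1$ (Cover and Hart, 1967) and $c_k=O(k^{-1/2})$ (Devroye, 1981). The union rule achieves this ratio for all costs at once, and its area is more accurate still.

**Theorem 3.5.** *Let $k\ge1$.*

1. *For all $P,Q$ and $\lambda$, $\ \alpha_\lambda\le\alpha_\lambda^\cup\le(1+c_k)\alpha_\lambda$. The constant is optimal for every $k$.*
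2. *For all $P,Q$, $\ \mathrm{IoU}^\cup\ge1-1/k$.*
3. *As $k\to\infty$, $\ \inf_{P,Q}\mathrm{IoU}^\cup=1-1/k+O(k^{-4/3})$.*

*Proof.* Attach the labels to the arrivals of an independent unit-rate Poisson process. Let $T_1,T_0$ be the arrival times of the $k$th one and the $k$th zero. By Poisson thinning, $T_1=G/p$ and $T_0=G'/q$ with $G,G'$ independent Gamma($k$) variables. Therefore

$$S:=\log(T_0/T_1)=s+W,\qquad W=\log(G'/G).$$

The noise $W$ is symmetric, and its law does not depend on $p$. The score $S$ is a randomized function of the labels up to $N^\cup$. By Lemma 3.2, the deterministic union rule does at least as well as any test based on $S$.

*Item 1.* Use the test $\mathbb 1_{S\ge-\log\lambda}$. It makes no error where $pq=0$. Elsewhere, put $t=e^{|s+\log\lambda|}$. The last integrand in (6) is then

$$(\lambda p\wedge q)\,(t-1)\,\mathbb P(G'>tG).$$

For labels of parameter $1/(1+t)$, the event $G'>tG$ says that the $k$th one precedes the $k$th zero. Its probability is the binomial tail in $c_k$, which proves the bound.

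For optimality, fix $t>1$. Let $P$ have masses $\frac1{1+t},\frac t{1+t}$ on two points, and let $Q$ have the reverse masses. A stopped sequence with $a$ ones and $b$ zeros is more likely under $P$ when $a>b$, more likely under $Q$ when $a<b$, and equally likely when $a=b$. So at $\lambda=1$ the test $\mathbb 1_{N_1<N_0}=\mathbb 1_{S\ge0}$ is optimal. This gives $\alpha_1^\cup/\alpha_1=1+(t-1)\mathbb P(G'>tG)$.

*Item 2.* Assume $k\ge2$ and put $\epsilon=1/(k-1)$. Apply Proposition 2.1 to the two laws of the stopped sequence, with the Poisson process appended. Together with (4), it gives

$$\mathrm{Ar}^\cup\le\mathcal L(S)=\iint(u\wedge v)\,\mathbb E g_w(\zeta),$$

where $\zeta$ is the difference of two independent copies of $W$. It suffices to prove that

$$\mathbb Eg_w(\zeta)-g_w(0)\le\epsilon\,(1+w/2)\quad\text{for all }w\ge0, \tag{7}$$

since then $\mathrm{Ar}^\cup\le(1+\epsilon)\mathrm{Ar}=\frac k{k-1}\mathrm{Ar}$.

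The variable $\zeta$ is symmetric. From $\mathbb EG=k$, $\mathbb EG^{-1}=1/(k-1)$ and $\mathrm{Var}\log G=\sum_{j\ge k}j^{-2}\le1/(k-\frac12)$, we get

$$\mathbb Ee^{-\zeta}=(1+\epsilon)^2,\qquad \mathbb E\zeta^2\le\frac{4\epsilon}{1+\epsilon/2}.$$

Suppose first that $w\ge\epsilon$. By (3), $g_w''(x)\le\frac12e^{-x}$ everywhere. The left side of (7) is thus at most

$$\tfrac12\mathbb E(e^{-\zeta}-1+\zeta)=\epsilon(1+\epsilon/2)\le\epsilon(1+w/2).$$

Suppose now that $w<\epsilon\le1$. By (3), $g_w''\le\frac12$ on $(0,\infty)$ and $g_w''\le\frac12e^w$ on $(-\infty,0)$. By symmetry of $\zeta$, and since $e^w\le1+2w$, the left side of (7) is at most

$$\frac{1+e^w}8\,\mathbb E\zeta^2\le\frac{\epsilon(1+w)}{1+\epsilon/2}\le\epsilon(1+w/2).$$

*Item 3* is derived from the next theorem in Appendix D. ∎

### 3.4 The price of a guarantee

Could another way of reading the labels do better? For a stopping time $N$, define its guarantee and its normalized cost by

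$$J(N)=\inf_{P,Q}\frac{\mathrm{Ar}}{\mathrm{Ar}^{[N]}},\qquad I_N(s)=pq\,\mathbb E_pN,\quad p=\frac{e^s}{1+e^s}.$$

Let $H_k$ be the first time at which the numbers $a,b$ of ones and zeros satisfy $1/a+1/b\le2/k$.

**Theorem 3.6.**

1. *For every stopping time $N$, every $s_0\in\mathbb R$ and every $\delta>0$,*
$$\frac1{J(N)}-1\ \ge\ \frac{e^{-4\delta}}{2\big(\sup_{|s-s_0|\le\delta}I_N(s)+\pi^2/\delta^2\big)}.$$
2. *As $k\to\infty$, $\ J(H_k)\ge1-(1+o(1))/k$ and $\sup_sI_{H_k}(s)\le k/2+O(\sqrt k)$.*

*Consequently, as $\varepsilon\to0$,*

$$\inf\Big\{\sup_sI_N(s):\ J(N)\ge1-\varepsilon\Big\}=\frac{1+o(1)}{2\varepsilon}.$$

The two items are proved in Appendix D, and the consequence follows by taking $\delta=\varepsilon^{1/3}$. Guaranteeing an IoU of $1-\varepsilon$ therefore takes about $1/(2\varepsilon pq)$ neighbors. This cost must be paid somewhere in every window of log-odds of width $2\varepsilon^{1/3}$. The union rule reads about $k/(p\wedge q)$ labels, which is asymptotically optimal at $p=q$ and within a factor 2 of optimal everywhere.

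## 4 Two toy examples

We treat two standard benchmarks analytically. Apart from the constant $1$, every Coverage test rejects when the first $k$ labels are zeros. Hence

$$\alpha_\lambda^{cov}\ge 1\wedge\lambda e_k\quad\text{and}\quad \mathrm{Ar}^{cov}\ge e_k,\qquad\text{where } e_k=\int q^k\,dP. \tag{8}$$

### 4.1 Gaussian shifts

Let $P,Q$ be Gaussians with identity covariance and means at distance $m$. With $\Phi$ the normal distribution function, $e_k\ge2^{-k}P(q\ge p)=2^{-k}\Phi(-m/2)$. Proposition 2.1 gives $\mathrm{Ar}\le e^{-m^2/4}$. So for every fixed $k$,

$$\mathrm{IoU}^{knn}\le\mathrm{IoU}^\cap\le\mathrm{IoU}^{cov}\le\frac{2^ke^{-m^2/4}}{\Phi(-m/2)}\xrightarrow[m\to\infty]{}0,\qquad\text{while}\quad\mathrm{IoU}^\cup\ge1-\frac1k.$$

For kNN and Coverage, the loss of accuracy at large shifts therefore persists with unlimited data, even in dimension one. It also follows that they satisfy no inequality like item 1 of Theorem 3.5.

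### 4.2 Mode dropping and mode invention

Let $P=\beta\nu+(1-\beta)P'$ and $Q=\alpha\nu+(1-\alpha)Q'$, with $\alpha,\beta>0$ and $\nu,P',Q'$ mutually singular. The true curve is $\alpha_\lambda=\alpha\wedge\lambda\beta$. The score $r^\cup$ equals $0$ on $Q'$, equals $\infty$ on $P'$, and lies strictly in between on $\nu$. Letting the threshold tend to $0$ or $\infty$ shows that $\alpha^\cup_\lambda=\alpha_\lambda$, already for $k=1$. In contrast, (8) gives $\alpha_\lambda^{cov}=1$ for all large $\lambda$.

This example also shows that Theorem 3.3 cannot be extended to a kNN rule with $K>k$ neighbors. Take $\beta=1$, $\alpha=\frac12$ and $\lambda=3^k$. Then $e_k=3^{-k}$, so $\alpha_\lambda^{cov}=1$. The test "one of the first $K$ labels is real" has risk at most $3^{k-K}+\frac12\le\frac56$.

## 5 Discussion and perspectives

### 5.1 Sweeping the ball

For $\gamma\ge1$, the condition $r^\cup\ge1/\gamma$ says that at least $k$ of the $k+\lfloor\gamma k\rfloor$ nearest points are real. The union rule thus traces the curve by changing the size of the neighborhood while keeping the required count fixed. The kNN rule does the opposite, and runs out of thresholds when the required count reaches one. Coverage uses the larger ball, but discards its information whenever $A=0$ or $B=0$.

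### 5.2 Finite samples

Like the Cover–Hart inequality, our results describe the limit $n\to\infty$, and the convergence is not claimed to be uniform in $P,Q$. They isolate the error due to the randomness of the labels. At finite $n$, the variation of $p$ across the balls adds a second error, which may be large in high dimension. We do not prove a finite-sample ordering, and we report no simulations. Balancing the two errors under regularity assumptions remains to be done.

## 6 Conclusion

In the large-sample limit with a data split, the Coverage curve is never worse than the kNN curve with the same $k$, whatever the distributions. Neither has a positive worst-case IoU. Replacing the Coverage counts $A,B$ by $A\vee k,B\vee k$ gives a curve at least as accurate as both, with IoU at least $1-1/k$. To first order, no label-based rule can offer this guarantee with fewer than half as many neighbors.

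## A Proof of Proposition 3.1: the limit

**Tests of finitely many labels.** For a query $z$ and a training point $x$ with uniform mark $U$, set

$$F_z(x,U)=\mu\{y:|y-z|<|x-z|\}+U\,\mu\{y:|y-z|=|x-z|\}.$$

The image of $\mu\otimes\mathrm{Unif}$ under $F_z$ is Lebesgue measure on $[0,2]$, and $F_z$ almost surely reproduces our ranking. Up to a null set, $\{F_z\le\tau\}$ is an open ball together with a fraction of its boundary. Its masses under $P$ and $\mu$ are therefore the same convex combination of the masses of an open and a closed ball.

By the Lebesgue–Besicovitch theorem, for $\mu$-almost every $z$, the ratio of $P$-mass to $\mu$-mass of a ball centered at $z$ tends to $p(z)$ as the ball shrinks. Hence $\{F_z\le\tau\}$ has probability $(p(z)+o(1))\tau$ under $P$ and $(q(z)+o(1))\tau$ under $Q$, as $\tau\to0$. The values $nF_z$ of the two samples thus converge to independent Poisson processes of rates $p(z)$ and $q(z)$. So the labels converge in law to $\mathbb P_{p(z)}$.

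Two independent queries $z,z'$ are almost surely either distinct or equal to an atom. The set $\{F_z\le\tau,F_{z'}\le\tau\}$ is null for small $\tau$ in the first case. In the second case it has mass $O(\tau^2)$, because the marks are independent. Given $z,z'$, the limiting Poisson processes of the two queries are therefore independent.

By dominated convergence, each empirical error rate of a test of finitely many labels has the limiting mean given by (6), and its variance tends to zero.

**Minimization over thresholds.** Fix $t_0\in(0,1)$. If $N_1>k+k/t_0$, then $r^{cov}$ and $r^\cup$ are below $t_0$. If $N_0>k+k/t_0$, they are above $1/t_0$. The other two scores depend on at most $2k-1$ labels. So the thresholds in $[t_0,1/t_0]$ define finitely many tests of finitely many labels, and their minimal empirical risk converges.

A threshold below $t_0$ improves on $t_0$ by at most $\lambda$ times the fraction of real validation points with $0<r^M<t_0$. This event also depends on finitely many labels. Indeed, on a finite sample, and almost surely when $p>0$, the event $r^M=0$ is impossible for $M=\cup$ and otherwise means that the first $k$ labels vanish. The fraction therefore tends to $\int\mathbb P_p(0<r^M<t_0)\,dP$, which vanishes as $t_0\to0$. Thresholds above $1/t_0$ are treated symmetrically. This proves $\hat\alpha^M_\lambda\to\alpha^M_\lambda$.

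**IoU.** Both curves are bounded by $1\wedge\lambda$. The symmetric difference of their regions has area $\frac12\int|(\hat\alpha^M_\lambda)^2-(\alpha_\lambda^M)^2|\lambda^{-2}d\lambda$, whose mean tends to zero by dominated convergence. ∎

## B Proofs of Lemma 3.2 and Theorem 3.3: nesting

A *step* is a function $\chi$ on $[0,\infty]$ equal to $0$ below some point, to $1$ above it, and to any value in $[0,1]$ at that point. By monotone limits and linearity, $R_\lambda(\chi(r^M))\ge\alpha_\lambda^M$ for every step.

A bounded function $\psi$ on a countable ordered set *crosses upward* if $\psi(x)>0$ implies $\psi(x')\ge0$ for all $x'>x$. Let $\nu,\nu'$ be positive probability vectors with $\nu'/\nu$ nondecreasing. For such a function,

$$\textstyle\int\psi\,d\nu\ge0\ \Rightarrow\ \int\psi\,d\nu'\ge0,\qquad \int\psi\,d\nu'\le0\ \Rightarrow\ \int\psi\,d\nu\le0. \tag{9}$$

This is immediate if $\psi$ has one sign. Otherwise some $c>0$ satisfies $\psi\cdot(\nu'/\nu-c)\ge0$, and we integrate against $\nu$.

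Put $p_0=1/(1+\lambda)$. By (6), a test $\varphi'$ has risk at most that of $\varphi$ whenever

$$(p-p_0)\,\mathbb E_p(\varphi'-\varphi)\ge0\quad\text{for all }p\in[0,1]. \tag{10}$$

**Proof of Lemma 3.2.** Let $\varphi$ be a test of the stopped sequence. Choose a step with $\mathbb E_{p_0}\chi(r^M)=\mathbb E_{p_0}\varphi$. A stopped sequence with counts $a,b$ has probability $p^aq^b$. For each of the three rules, $r^M=a/b$ determines $(a,b)$. As it increases, $a$ does not decrease and $b$ does not increase.

So for $p\in(0,1)$ the score is sufficient and has monotone likelihood ratio. The function $\chi(r)-\mathbb E[\varphi\mid r^M=r]$ crosses upward, and (9) gives (10) on $(0,1)$.

For $knn$ and $\cap$, the endpoints follow by continuity, since the stopping time is bounded. For $\cup$, the score equals $0$ when $p=0$ and $\infty$ when $p=1$. Neither value occurs under $p_0$, so we may take $\chi(0)=0$ and $\chi(\infty)=1$, which gives (10) at the endpoints. ∎

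**Proof that $\alpha_\lambda^{cov}\le\alpha_\lambda^\cap$.** Let $p\in(0,1)$. Define $D=-B$ if $A<k$, and $D=A$ otherwise. For $a,b\ge k$,

$$\mathbb P_p(D=-b)=\binom{b+k-1}{k-1}p^kq^b,\qquad \mathbb P_p(D=a)=\binom{a+k-1}{k-1}p^aq^k.$$

Thus $D$ has monotone likelihood ratio in $p$. Given $D$, the law of the sequence stopped at $N^\cup$ does not depend on $p$. Also $r^\cup=V(D)$, where $V$ is positive, finite and nondecreasing.

Write $U=r^\cap$. Given $D=-b$, it takes the values $a/k$ for $0\le a<k$. Splitting the sequence at its $k$th zero gives

$$\mathbb P(U=a/k\mid D=-b)\ \propto\ \binom{a+k-1}{a}\binom{b-a-1}{k-a-1}.$$

Replacing $b$ by $b+1$ multiplies this weight by $(b-a)/(b-k+1)$, which decreases in $a$. Hence the conditional laws of $U$ have monotone likelihood ratio as $D$ increases through its negative values. Exchanging zeros and ones gives the same property for its positive values. Moreover, $U<1$ when $D<0$ and $U>1$ when $D>0$.

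Now let $\varphi(U)$ be any test based on $U$. By (5), $r^{cov}=UV(D)$. Choose a step with $\mathbb E_{p_0}\chi(r^{cov})=\mathbb E_{p_0}\varphi(U)$, and set

$$\psi_i(x)=\chi(xV(i))-\varphi(x),\qquad \Delta(i)=\mathbb E[\psi_i(U)\mid D=i].$$

Each $\psi_i$ crosses upward, and $\psi_j\ge\psi_i$ for $j>i$.

We claim that $\Delta$ crosses upward. Suppose that $\Delta(i)>0$ and $j>i$. If $i,j$ have the same sign, (9) gives $\mathbb E[\psi_i(U)\mid D=j]\ge0$. If $i<0<j$, then $\psi_i$ is positive somewhere below $1$. It is therefore nonnegative above $1$, and the same inequality holds. Since $\psi_j\ge\psi_i$, both cases give $\Delta(j)\ge0$.

We have $\mathbb E_p\Delta(D)=\mathbb E_p[\chi(r^{cov})-\varphi(U)]$, which vanishes at $p_0$. A second use of (9), now for the laws of $D$, gives (10) on $(0,1)$. By the observations in Appendix A, both tests agree almost surely, for every $p\in[0,1]$, with functions of finitely many labels. So (10) extends to the endpoints by continuity. Hence $\alpha_\lambda^{cov}\le R_\lambda(\varphi(U))$, and we take the infimum over $\varphi$. ∎

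## C Proof of Theorem 3.4: the biases

Let $L_m$ be the empirical log-odds of the first $m$ labels. For the three voting rules, put $\hat s^M=\log r^M=L_{N^M}$. For Coverage, put $\hat s^{cov}=\frac12\log r^{cov}=\frac12(\hat s^\cap+\hat s^\cup)$.

Let the labels have log-odds $s=s_0+x/\sqrt k$, and write $p_0=1/(1+\lambda)=1-q_0$. By Donsker's theorem and the delta method, $\sqrt k(L_{\lfloor k\tau\rfloor}-s)$ converges in law on compact subsets of $\tau>0$. The limit is a continuous centered Gaussian process with covariance

$$\frac1{p_0q_0(\tau\vee\tau')}=\frac{(1+\Lambda)^2}{\Lambda(\tau\vee\tau')}.$$

In probability, $N^\cap/k\to1+1/\Lambda$ and $N^\cup/k\to1+\Lambda$. This gives the three voting variances, and covariance $\sigma^2_\cup$ between the limits for $\cap$ and $\cup$. Hence $\sqrt k(\hat s^M-s)\Rightarrow\mathcal N(0,\sigma_M^2)$ for all four rules, with $\sigma_{cov}^2=(\sigma_\cap^2+3\sigma_\cup^2)/4$.

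**Lower bound.** Take thresholds $t_k$ on $\hat s^M$ that are optimal up to $o(1/k)$, with the constants corresponding to $\pm\infty$. Along any subsequence we may assume that $\sqrt k(t_k-s_0)\to b\in[-\infty,\infty]$. Where $s$ is finite, $|\lambda p-q|\,d\mu=|e^{s-s_0}-1|\,dQ$. By (6) and Fatou's lemma, the lower limit of $k(\alpha^M_\lambda-\alpha_\lambda)$ is at least

$$h(s_0)\int|x|\,\Big|\Phi\Big(\frac{x-b}{\sigma_M}\Big)-\mathbb 1_{x>0}\Big|\,dx=\frac{h(s_0)}2(\sigma_M^2+b^2). \tag{11}$$

**Upper bound.** Use the threshold $s_0$. A wrong decision requires one of $L_k,L_{N_0},L_{N_1}$ to fall on the wrong side of $s_0$. Each of these events is a binomial tail. For example, $L_{N_0}\le s_0$ means that the first $\lfloor k/q_0\rfloor$ labels contain at least $k$ zeros.

Hoeffding's inequality bounds the error probability by $Ce^{-ck(p-p_0)^2}$ for all $p\in[0,1]$, with $c,C>0$ depending only on $\lambda$. The contribution to (6) from outside a neighborhood of $s_0$ is thus exponentially small. Inside it, dominated convergence gives (11) with $b=0$. ∎

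## D Proof of Theorem 3.6: optimality

**Item 1.** Let $K=[s_0-\delta,s_0+\delta]$ and assume that $I=\sup_KI_N$ is finite. The density $\varpi(z)=\delta^{-1}\cos^2(\pi(z-s_0)/(2\delta))$ on $K$ has Fisher information $\pi^2/\delta^2$.

View $K$ as a segment in $\mathbb R^d$. On it, give $Q$ the density $c\,\varpi(z)$ and $P$ the density $ce^z\varpi(z)$, with $c>0$ small. Put the remaining masses of $P$ and $Q$ on two further disjoint segments. Then $s(z)=z$ on $K$, and $\mathrm{Ar}\le c^2e^{s_0+\delta}$ by Proposition 2.1.

Let the tests also see which segment contains the query, which can only lower their risk. Let $\tilde S$ be the log-likelihood ratio of this enlarged observation. It equals $\pm\infty$ on the two unshared segments. On $K$, $e^{\tilde S}$ is a weighted average of values $e^z$, so $\tilde S\in K$. Proposition 2.1 gives $\mathrm{Ar}^{[N]}\ge\mathcal L(\tilde S)$.

Draw $z\sim\varpi$, then draw its labels, and put $W=\tilde S-z$. In (4) we have $w\le2\delta$ and $|w+\zeta|\le2\delta$. By (3), $g_w''\ge\frac12e^{-2\delta}$ between $0$ and $\zeta$. Also, relative to Lebesgue measure, $u\wedge v\ge c^2e^{s_0-\delta}\varpi(x)\varpi(y)$. With $W'$ an independent copy of $W$, it follows that

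$$\mathrm{Ar}^{[N]}-\mathrm{Ar}\ \ge\ \tfrac14c^2e^{s_0-3\delta}\,\mathbb E(W-W')^2\ \ge\ \tfrac12e^{-4\delta}\,\mathrm{Var}(W)\,\mathrm{Ar}.$$

We now use the van Trees inequality (Gill and Levit, 1995). Suppose that the prior is absolutely continuous on a compact interval and vanishes at its ends, and that the likelihood is absolutely continuous in the parameter with centered score. Then the mean squared error of any estimator is at least the reciprocal of the sum of the prior information and the mean Fisher information.

Here the likelihood is $p^aq^b$, and its score with respect to $s$ is $a-pN$. By Wald's identities, the score is centered and has variance $pq\,\mathbb E_pN\le I$. Applying the inequality to $\tilde S-\mathbb EW$ gives $\mathrm{Var}(W)\ge1/(I+\pi^2/\delta^2)$, as required.

**Item 2, accuracy.** For each $\lambda$, set

$$i=\lceil\tfrac k2(1+1/\lambda)\rceil,\qquad j=\lceil\tfrac k2(1+\lambda)\rceil.$$

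Predict "real" if the $i$th one precedes the $j$th zero. If $a<i$ and $b<j$, then $1/a+1/b>2/k$. So this test is decided by time $H_k$.

By Poisson thinning, it accepts when $s+\log\lambda+Z>0$. Here $Z=\log(G_j/(\lambda G_i))$, with independent Gamma variables of shapes $j$ and $i$. For $m\ge1$ and $|\theta|\le m/2$, Taylor expansion of $\log\Gamma$ gives

$$\log\mathbb E(G_m/m)^\theta=\frac{\theta^2}{2m}+O\Big(\frac{|\theta|}m+\frac{|\theta|^3}{m^2}\Big).$$

Uniformly in $\lambda$, we have $i,j\ge k/2$, $|\log(j/(\lambda i))|\le2/k$ and $k(1/i+1/j)\to2$. Hence $\mathbb Ee^{x\sqrt kZ}\to e^{x^2}$ for each $x$, uniformly in $\lambda$. In particular, $\sqrt kZ$ converges to $\mathcal N(0,2)$ uniformly in $\lambda$, and $\mathbb P(\pm\sqrt kZ\ge x)\le Ce^{-2x}$ for large $k$. Define

$$\rho(y)=(e^{|y|}-1)\sup_\lambda\max_\pm\mathbb P(\pm Z\ge|y|).$$

The tail bound gives $\|\rho\|_\infty=O(k^{-1/2})$. Dominated convergence gives $k\|\rho\|_1\to\int|x|\Phi(-|x|/\sqrt2)\,dx=1$.

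By (6), the excess $E_\lambda=\alpha_\lambda^{[H_k]}-\alpha_\lambda$ satisfies

$$0\le E_\lambda\le\int_{pq>0}(\lambda p\wedge q)\,\rho(s+\log\lambda)\,d\mu\le\|\rho\|_\infty\,\alpha_\lambda.$$

Put $L=q/p$. By (1), $\alpha_\lambda\le(1\vee\lambda/L)\,\alpha_L$, so $\alpha_\lambda(\lambda p\wedge q)\le\lambda p\,\alpha_L$. Integrating first in $\lambda$ and using Proposition 2.1,

$$\int_0^\infty\alpha_\lambda E_\lambda\frac{d\lambda}{\lambda^2}\le\|\rho\|_1\int_{pq>0} p\,\alpha_{q/p}\,d\mu=\|\rho\|_1\iint u\wedge v\le\|\rho\|_1\,\mathrm{Ar}.$$

By (2), $\mathrm{Ar}^{[H_k]}/\mathrm{Ar}\le1+(1+\|\rho\|_\infty/2)\|\rho\|_1=1+(1+o(1))/k$, uniformly in $P,Q$.

**Item 2, cost.** The mean of a maximum of two variables is at most the larger mean plus the two standard deviations. The time $H_k$ has occurred once we have seen $\lceil k/(2q)\rceil$ ones and $\lceil k/(2p)\rceil$ zeros. Both waiting times are negative binomial, with mean at most $(k/2+1)/(pq)$ and standard deviation at most $\sqrt{k/2+1}/(pq)$. Hence $I_{H_k}\le k/2+1+2\sqrt{k/2+1}$. ∎

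**Proof of Theorem 3.5, item 3.** The same bound on a maximum gives $\mathbb E_pN^\cup\le(k+2\sqrt k)/(p\wedge q)$. Thus $I_{N^\cup}(s)\le\frac12e^\delta(k+2\sqrt k)$ for $|s|\le\delta$. Apply Lemma 3.2 and item 1 of Theorem 3.6 with $s_0=0$ and $\delta=k^{-1/3}$. This gives $\inf_{P,Q}\mathrm{IoU}^\cup\le1-1/k+O(k^{-4/3})$, and item 2 of Theorem 3.5 is the matching lower bound. ∎
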